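\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\emph{Proof:} }

\begin{document}

\title{A sharp one-hop sufficient condition for distributed Quality-of-Service support in wireless networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The row constraints for admission control in a wireless network can overestimate the time needed to serve a set of demands by a factor equal to the induced star number of the conflict graph. We study the condition in which each link also solves the scheduling problem on its own closed neighborhood. Suppose that every closed neighborhood has total demand at most $R$ and can be scheduled in time $S\le R$. We prove that the whole network can then be scheduled in time $R/4+CS\ln(eR/S)$, where $C$ is a (large) absolute constant. As $R/S\to\infty$, both the coefficient $1/4$ and the order of the second term are best possible. It follows that, given a bound $\sigma$ on the induced star number, one-hop information suffices for a worst-case factor of $\sigma/4+O(\log\sigma)$. No test of any fixed radius has a factor below $\sigma/4$. The coefficient $1/4$ comes from recent work on weighted independent sets, where the explicit error terms for general weights have order at least $\sigma/\log\sigma$.
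\end{abstract}

\section{Introduction}

Links that share a wireless medium must take turns whenever they interfere. Before a network promises a minimum bandwidth to each of its links, it has to decide whether some schedule keeps all of these promises. This is the \emph{admission control} problem. Collecting the whole network at one place is expensive, so one looks for conditions that each link can check in its own vicinity and that together guarantee a schedule.

Such conditions turn away some demands that could have been met, and they are compared by the largest factor they can lose. Ganesan \cite{Ganesan:2009} showed that for the row constraints this factor is exactly the induced star number of the conflict graph. We ask how much of the loss is forced by locality. We answer this up to an additive logarithmic term, and for a natural two-parameter form of the question we determine the order of the second term as well.

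Section~\ref{sec:model} gives the model, and Section~\ref{sec:prior} compares our results with earlier ones. The sufficient condition is stated in Section~\ref{sec:nbd} and proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} constructs the examples that give the lower bounds.

\subsection{Model and problem formulation}
\label{sec:model}

The \emph{conflict graph} $G_C=(L,L')$ is a finite simple graph. Its vertices are the links of the network, and its edges join the pairs of links that interfere. A demand vector $\tau\ge0$ asks that link $\ell$ be active for time $\tau(\ell)$. A \emph{schedule} gives a nonnegative duration to each independent set of $G_C$. It satisfies $\tau$ if, for every $\ell$, the sets containing $\ell$ have total duration at least $\tau(\ell)$. Let $T^*(\tau)$ be the least total duration of such a schedule; this is the weighted fractional chromatic number. We call $\tau$ \emph{feasible within duration $T$} if $T^*(\tau)\le T$.

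The \emph{induced star number} $\sigma(G_C)$ is the largest number of pairwise nonadjacent neighbors of a vertex.

\begin{Definition}
In a \emph{distance-$d$ test}, each link accepts or rejects as a function of $T$, the subgraph of $G_C$ induced by the links within distance $d$ of it, and the demands of those links. The test has \emph{factor $\beta$} on a class of conflict graphs if, for all graphs in the class and all $\tau$ and $T$,
\[
\beta\,T^*(\tau)\le T\ \Longrightarrow\ \text{every link accepts}\ \Longrightarrow\ T^*(\tau)\le T .
\]
For integers $d,\sigma\ge1$, let $\beta_d(\sigma)$ be the infimum of the factors of distance-$d$ tests on the class of graphs with $\sigma(G_C)\le\sigma$.
\end{Definition}

\noindent\textbf{Notation.}
The set of neighbors of $\ell$ is $\Gamma(\ell)$. We put $\Gamma[\ell]=\Gamma(\ell)\cup\{\ell\}$ and $\Gamma[I]=\bigcup_{\ell\in I}\Gamma[\ell]$, and write $u\simeq v$ for $v\in\Gamma[u]$. Sums over pairs run over ordered pairs. For a vector $x$ and a set $Z$, we write $x(Z)=\sum_{u\in Z}x_u$, and $x|_Z$ is $x$ with the coordinates outside $Z$ set to zero. The largest value of $w(I)$ over independent sets $I\subseteq U$ is $\alpha_w(U)$.

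\subsection{Prior work and our contributions}
\label{sec:prior}

The row constraints $\tau(\Gamma[\ell])\le T$, $\ell\in L$, are sufficient for feasibility \cite{Hamdaoui:Ramanathan,Gupta:etal}. The theorem of \cite{Ganesan:2009} that their factor is $\sigma(G_C)$ gives $\beta_1(\sigma)\le\sigma$. Distance-$d$ tests for the primary interference model were analyzed in \cite{Ganesan:2020}. For general conflict graphs, one can use Reed's bound on the fractional chromatic number, in the local form due to McDiarmid \cite[Ch.~21]{Molloy:Reed} and the weighted form due to Edwards and King \cite{Edwards:King}. It allows each row sum to be averaged with the largest demand of a clique through the link, which gives $\beta_1(\sigma)\le(\sigma+1)/2$.

The closest work concerns maximum weight independent sets in graphs with no induced $K_{1,\sigma+1}$. Hu, Ma, Wu, Zhang and Chen \cite{Hu:etal} round a linear program that has one distribution of independent sets for each closed neighborhood. They obtain the approximation ratio $(1/4+\eps)\sigma+O_\eps(1)$. Hajiaghayi and Mittal \cite{Hajiaghayi:Mittal} use distributions on the neighborhoods of independent sets of bounded size. They obtain $\sigma/4+O(\sigma\log\log\sigma/\log\sigma)$ for general weights and $\sigma/4+O(\sqrt\sigma)$ for unit weights, and an error term $O(\sigma/\log\sigma)$ for weighted set packing. By duality, bounding $T^*$ amounts to rounding such a program for all weights, so we regard the leading term $\sigma/4$ as due to these two papers. Hardness of approximation with the same leading term is proved in \cite{Lee:Manurangsi,Minzer:Zheng}.

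Our contribution is the second-order term. We reduce it to $O(\log\sigma)$, for all demands and weights and with one-hop information only (Theorem~\ref{thm:main} and Corollary~\ref{cor:sigma}). We show that the logarithm cannot be removed when the bound is expressed through the row sums (Theorem~\ref{thm:log}). We also show, with no complexity assumption, that $\beta_d(\sigma)\ge\sigma/4$ for all $d$ (Theorem~\ref{thm:radius}).

The proof starts from a penalized quadratic potential of Motzkin--Straus type \cite{Motzkin:Straus}, and selects independent sets whose neighborhoods are cheap to delete. This scheme, with a different penalty, is that of \cite{Hajiaghayi:Mittal}; see also \cite{Hu:etal}. Induction at the maximizer of a potential, and the use of entropy terms in it, appear in \cite{Davies,OpenAI,Davies:etal}. The new part concerns what happens when no set is cheap enough. We prove that the graph then resembles a line graph, and we round it in a single step, using a version of the Caro--Wei random ordering argument \cite{Alon:Spencer}. Our examples start from the graph of \cite{FGLSS} for a system of binary constraints of bounded degree, as do the hardness results of \cite{Lee:Manurangsi}.

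\section{Neighborhood constraints}
\label{sec:nbd}

A link that knows the conflicts among its neighbors can compute $T^*(\tau|_{\Gamma[\ell]})$ as well as its row sum. We call upper bounds on these quantities \emph{neighborhood constraints}.

\begin{Theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<S\le R$, and suppose that
\begin{equation}
\label{eq:constraints}
\tau(\Gamma[\ell])\le R\quad\text{and}\quad T^*(\tau|_{\Gamma[\ell]})\le S\qquad\text{for all }\ell\in L .
\end{equation}
Then $\tau$ is feasible within duration $R/4+CS\ln(eR/S)$.
\end{Theorem}

No assumption is made on the conflict graph. When its induced star number is bounded, the second constraint in \eqref{eq:constraints} controls the first.

\begin{Corollary}
\label{cor:sigma}
Let $\sigma\ge1$ and $\beta=\sigma/4+C\ln(e\sigma)$. The test in which $\ell$ accepts if and only if $\beta\,T^*(\tau|_{\Gamma[\ell]})\le T$ has factor $\beta$ on the graphs with $\sigma(G_C)\le\sigma$. Hence $\beta_1(\sigma)\le\sigma/4+C\ln(e\sigma)$.
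\end{Corollary}

\pf If $\beta T^*(\tau)\le T$, every link accepts. Conversely, an independent subset of $\Gamma[\ell]$ has at most $\sigma$ elements, so $\tau(\Gamma[\ell])\le\sigma T^*(\tau|_{\Gamma[\ell]})$. If every link accepts, apply Theorem~\ref{thm:main} with $S=T/\beta$ and $R=\sigma S$. \qed

\medskip
Each link solves a linear program with at most $|\Gamma[\ell]|^\sigma+1$ variables. In terms of polytopes, let $P_I=\{\tau\ge0:T^*(\tau)\le1\}$ be the independent set polytope, and let $P_{\rm nbd}=\{\tau\ge0:T^*(\tau|_{\Gamma[\ell]})\le1\text{ for all }\ell\}$. The corollary says that $\beta^{-1}P_{\rm nbd}\subseteq P_I\subseteq P_{\rm nbd}$ whenever $\sigma(G_C)\le\sigma$.

\section{Sufficiency of the neighborhood constraints}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Scale so that $S=1$, and discard the links of zero demand. By linear programming duality and continuity, $T^*(\tau)\le T$ holds if $\sum_u w_u\tau(u)\le T\alpha_w(L)$ for every positive weight vector $w$. Fix such a $w$.

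Throughout this section, $\eps>0$ is a sufficiently small absolute constant. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $\eps$ \emph{alone} that tends to $0$ with $\eps$. These bounds are uniform in the graph, $\tau$, $w$ and $R$. We write $o(x)$ for $o(1)\,x$. Constants implied by $O_\eps$ depend only on $\eps$.

\subsection{A potential function}

Put $\theta=\eps/8$. Define $\phi_u$ on $[0,\infty)$ by $\phi_u(0)=0$ and $\phi_u'(t)=1-\theta\ln\max\{1,Rt/\tau(u)\}$. Then $\phi_u(t)\le t$, with equality for $t\le\tau(u)/R$, and
\[
\phi_u(t)-t\phi_u'(t)=\theta\max\{0,\,t-\tau(u)/R\}\le\theta t .
\]
For $y\ge0$ let
\[
F(y)=2\sum_u w_u\phi_u(y_u)-\sum_{u\simeq v}w_uy_uy_v .
\]
For $U\subseteq L$, let $\Phi(U)$ be the maximum of $F$ over vectors $y\ge0$ supported in $U$. The maximum exists because $\phi_u(t)\to-\infty$ as $t\to\infty$.

\begin{Proposition}
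\label{prop:potential}
There is a constant $C_0$ such that, if $R\ge3$ and $\delta:=C_0(\ln R)/R\le1/2$, then $\alpha_w(U)\ge4(1-\delta)\Phi(U)$ for all $U\subseteq L$.
\end{Proposition}

This implies Theorem~\ref{thm:main}. Indeed, the bound on the row sums gives $\Phi(L)\ge F(\tau/R)\ge\sum_uw_u\tau(u)/R$. For $R$ larger than an absolute constant we therefore have
\[
T^*(\tau)\le\frac{R}{4(1-\delta)}\le\frac R4+\frac{C_0}2\ln R .
\]
For smaller $R$, the row constraints give $T^*(\tau)\le R\le C$.

We prove the proposition by induction on $|U|$. Let $y$ attain $\Phi(U)$, and let $V$ be its support, which we may assume to be nonempty. Put
\[
\mu_u=w_uy_u,\qquad D_u=y(\Gamma[u]),\qquad \xi(Z)=\sum_{b,c\in Z,\ b\simeq c}\mu_by_c .
\]
The partial derivatives of $F$ vanish on $V$, so
\begin{equation}
\label{eq:kkt}
w_uD_u+\mu(\Gamma[u])=2w_u\phi_u'(y_u)\le2w_u\qquad(u\in V).
\end{equation}
In particular $\phi_u'(y_u)>0$, so $sy\le\tau$ with $s:=e^{-1/\theta}R$. A schedule of duration $1$ is a probability distribution on independent sets, and its inclusion probabilities can be lowered by deleting links at random. Thus the neighborhood constraints give the following.

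\begin{itemize}
\item[$(*)$] For every $v$, there is a random independent subset of $\Gamma[v]$ that contains each $u\in\Gamma[v]$ with probability $sy_u$.
\end{itemize}

By the equality in \eqref{eq:kkt}, setting $y$ to zero on a set $Z$ lowers $F$ by
\[
2\sum_{u\in Z}w_u\bigl(\phi_u(y_u)-y_u\phi_u'(y_u)\bigr)+\xi(Z)\le2\theta\mu(Z)+\xi(Z).
\]
Call a nonempty independent set $I\subseteq V$ \emph{profitable} if $2\theta\mu(\Gamma[I])+\xi(\Gamma[I])\le w(I)/4$. For such a set, $\Phi(U\setminus\Gamma[I])\ge\Phi(U)-w(I)/4$. Since $\alpha_w(U)\ge w(I)+\alpha_w(U\setminus\Gamma[I])$, the induction step follows.

\emph{For the rest of this section, assume that there is no profitable set.} We work in the subgraph induced by $V$. The \emph{mass} of a set $Z$ is $y(Z)$, and a pair $(b,c)$ has mass $y_by_c$. ``Almost all'' means all but a set of mass $o(1)$.

\subsection{Rigid links}

Say that $v\in\Gamma[u]$ is \emph{cheap for $u$} if $\xi(\Gamma[u]\setminus\Gamma[v])\le(1/4-\eps)w_u$. Call $u$ \emph{rigid} if the links that are cheap for $u$ have mass at most $\eps$. Let $V_1$ be the set of rigid links.

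\begin{Lemma}
\label{lem:rigid}
We have $D_u\ge1/10$ for all $u\in V$, and $\mu(V\setminus V_1)=O_\eps(\mu(V)/R)$.
\end{Lemma}

\pf By \eqref{eq:kkt}, $2\theta\mu(\Gamma[u])+\xi(\Gamma[u])\le(4\theta+2D_u)w_u$. As $\{u\}$ is not profitable, $D_u\ge1/10$.

Inequality \eqref{eq:kkt} also gives, for every vector $h\ge0$,
\begin{equation}
\label{eq:h}
\sum_{b\simeq c}\mu_by_c(h_b+h_c)\le2\sum_b\mu_bh_b .
\end{equation}
Fix $v\in V$, and let $J$ be an independent set of links for each of which $v$ is cheap. Put $n_b=|J\cap\Gamma[b]|$. Let $I$ contain each element of $J$ independently with probability $p$. We split the pairs $(b,c)$ counted in $\xi(\Gamma[I])$ into three kinds.
\begin{itemize}
\item Pairs with an end in $\Gamma[v]$ contribute at most $2\mu(\Gamma[v])\le4w_v$, by \eqref{eq:h}.
\item Pairs inside $\Gamma[u]\setminus\Gamma[v]$ for some $u\in I$ contribute at most $(1/4-\eps)w(I)$.
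\item Any other pair requires two distinct members of $I$, one in $\Gamma[b]$ and one in $\Gamma[c]$. This has probability at most $\min\{1,p^2n_bn_c\}\le h_b+h_c$, where $h_b=\min\{1,p^2n_b^2\}$.
\end{itemize}
Also $2\theta\mu(\Gamma[I])\le\eps w(I)/2$. Since $I$ is never profitable, taking expectations and using \eqref{eq:h} gives
\[
\frac\eps2\,p\,w(J)\le4w_v+2\sum_b\mu_b\min\{1,p^2n_b^2\}.
\]
Integrate against $p^{-2}dp$ over $[e^{-32/\eps},1]$. We have $\int_0^\infty\min\{1,p^2n^2\}p^{-2}dp=2n$ and $\sum_b\mu_bn_b=\sum_{u\in J}\mu(\Gamma[u])\le2w(J)$. Hence $16w(J)\le4e^{32/\eps}w_v+8w(J)$, and so $w(J)\le e^{32/\eps}w_v$.

Apply this to the random set in $(*)$, restricted to the links for which $v$ is cheap. We get
\[
s\,\mu(\{u:v\text{ is cheap for }u\})\le e^{32/\eps}w_v .
\]
Multiplying by $y_v$ and summing over $v$ gives $s\eps\,\mu(V\setminus V_1)\le e^{32/\eps}\mu(V)$. \qed

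\medskip
The neighborhood of a rigid link is close to a disjoint union of two equal cliques.

\begin{Lemma}
\label{lem:halves}
For each $u\in V_1$, the set $\Gamma[u]$ can be partitioned into two sets, called the \emph{halves} of $u$, so that the following hold.
\begin{itemize}
\item[(a)] Each half $P$ has $y(P)=1/2+o(1)$ and $\mu(P)=(1/2+o(1))w_u$.
\item[(b)] The pairs $b\not\simeq c$ within a half, and the pairs $b\simeq c$ between the halves, have total mass $o(1)$.
\item[(c)] Almost all $v\in\Gamma[u]$ have $w_v\ge w_u/5$.
\item[(d)] The set $Z$ of all $b\in\Gamma[u]$ with $y(\Gamma[u]\cap\Gamma[b])<1/3$ has $\mu(Z)=o(w_u)$.
\end{itemize}
\end{Lemma}

\pf Scale $w$ so that $w_u=1$. Put $N=\Gamma[u]$, $D=y(N)$ and $W=\mu(N)$. By \eqref{eq:kkt}, $D+W\le2$, and so $DW\le1$. For $b,v\in N$, let $\lambda_b=y(N\cap\Gamma[b])$. Let $\Pi_{bv}=y(N\cap\Gamma[b]\cap\Gamma[v])$ if $b\not\simeq v$, and $\Pi_{bv}=0$ otherwise. Then
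\begin{equation}
\label{eq:fv}
f_v:=\xi(N\setminus\Gamma[v])=\sum_{b\in N\setminus\Gamma[v]}\mu_b(\lambda_b-\Pi_{bv}).
\end{equation}
With all sums taken over $N$, it follows that
\[
\sum_vy_vf_v=\sum_b\mu_b\lambda_b(D-\lambda_b)-\sum_{b,v}\mu_by_v\Pi_{bv}\le\frac{D^2W}4\le\frac D4 .
\]
Rigidity makes the left side at least $(D-\eps)(1/4-\eps)\ge D/4-3\eps$. Therefore
\begin{equation}
\label{eq:stable}
\frac D4(1-DW)+\sum_b\mu_b\Bigl(\lambda_b-\frac D2\Bigr)^2+\sum_{b,v}\mu_by_v\Pi_{bv}\le3\eps .
\end{equation}
All three terms are nonnegative, and $D\ge1/10$. Hence $D=1+o(1)$ and $W=1+o(1)$, and (d) follows.

The $y$-average of the nonnegative numbers $f_v$ is at most $1/4$, and almost all of them exceed $1/4-\eps$. So $f_v=1/4+o(1)$ for almost all $v$. By \eqref{eq:fv}, \eqref{eq:stable} and the inequalities of Cauchy--Schwarz and Markov, we also have $f_v=\frac12\mu(N\setminus\Gamma[v])+o(1)$ for almost all $v$. Thus
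\begin{equation}
\label{eq:half}
\mu(N\cap\Gamma[v])=1/2+o(1)\qquad\text{for almost all }v\in N .
\end{equation}
Since $\mu(\Gamma[v])\le2w_v$, this proves (c).

By (c), $y_b\le5\mu_b$ for almost all $b\in N$. As $\lambda_b,\Pi_{bv}\le2$, inequality \eqref{eq:stable} now yields
\[
\sum_by_b(\lambda_b-1/2)^2+\sum_{b,v}y_by_v\Pi_{bv}=o(1).
\]
So we can choose $b\in N$ that satisfies the estimate in \eqref{eq:half} and has $\lambda_b=1/2+o(1)$ and $\sum_vy_v\Pi_{bv}=o(1)$. Take the halves to be $N\cap\Gamma[b]$ and $N\setminus\Gamma[b]$. Then (a) holds, and the adjacent pairs between the halves have mass $2\sum_vy_v\Pi_{bv}=o(1)$. The pairs of $N$ related by $\simeq$ have mass $\sum_cy_c\lambda_c=1/2+o(1)$. The pairs lying within a half also have mass $1/2+o(1)$. This proves (b). \qed

\subsection{Clusters}

Fix the halves of every rigid link. For $r=1,2$ define
\[
V_{r+1}=\bigl\{u\in V_r:\ w_u\,y(\Gamma[u]\setminus V_r)+\mu(\Gamma[u]\setminus V_r)\le\eps w_u\bigr\}.
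\]
Multiply the reverse inequality by $y_u$, sum over $u\in V_r\setminus V_{r+1}$, and use \eqref{eq:kkt}. This gives $\eps\mu(V_r\setminus V_{r+1})\le2\mu(V\setminus V_r)$. By Lemma~\ref{lem:rigid},
\begin{equation}
\label{eq:V3}
\mu(V\setminus V_3)=O_\eps(\mu(V)/R).
\end{equation}
We next assemble the halves into sets that play the role of the vertex cliques of a line graph.

\begin{Lemma}
\label{lem:clusters}
There are an indexed family of sets $B_i\subseteq V_2$, called \emph{clusters}, and numbers $\omega_i>0$, such that each $u\in V_2$ lies in exactly two clusters and the following hold.
\begin{itemize}
\item[(a)] $y(B_i)\le1/2+o(1)$, and $y(B_i\cap B_j)=o(1)$ for $i\ne j$.
\item[(b)] Every $u\in B_i$ has $y(B_i\setminus\Gamma[u])=o(1)$ and $w_u=(1+o(1))\omega_i$.
\item[(c)] If $B_i$ meets $V_3$, then $y(B_i)\ge1/2-o(1)$.
\item[(d)] Call two adjacent links of $V_2$ \emph{stray neighbors} if no cluster contains both. For every $u\in V_2$, the mass $\eta_u$ of its stray neighbors is $o(1)$.
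\item[(e)] For every $i$, there is a random independent subset of $B_i$ that contains each $u\in B_i$ with probability $sy_u/2$.
\end{itemize}
\end{Lemma}

\pf Write $P\approx P'$ when $y(P\triangle P')=o(1)$. Let $P$ be a half of a link of $V_2$. Almost all $b\in P$ are rigid and satisfy $y(P\setminus\Gamma[b])=o(1)$; call these links \emph{typical} for $P$. Let $b$ be typical, with halves $A,A'$. Lemma~\ref{lem:halves}(b), applied to $P$ and to $b$, gives $y(P\cap A)\,y(P\cap A')=o(1)$. Since $P$, $A$, $A'$ and $P\cap(A\cup A')$ all have mass $1/2+o(1)$, either $P\approx A$ or $P\approx A'$.

Now let $P,P'$ be halves of links of $V_2$. If no link is typical for both, then $y(P\cap P')=o(1)$. If $b$ is typical for both, each of $P,P'$ is close to a half of $b$, and these two halves are equal or disjoint. In every case,
\[
y(P\cap P')=o(1)\quad\text{or}\quad P\approx P' .
\]
For small $\eps$, the relation $y(P\cap P')\ge1/4$ is therefore an equivalence relation on these halves. Pick a representative $P_i$ of each class $i$, and let $B_i$ consist of the links of $V_2$ that have a half in class $i$. The two halves of a link are disjoint, so each link of $V_2$ is in exactly two clusters. Moreover,
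\begin{equation}
\label{eq:sees}
y(P_i\setminus\Gamma[u])=o(1)\qquad(u\in B_i).
\end{equation}

Put $Y=B_i\setminus P_i$. By \eqref{eq:sees} and averaging, some $b$ that is typical for $P_i$ has $y(Y\cap\Gamma[b])\ge y(Y)/2$. Let its halves be $A\approx P_i$ and $A'$. Then $y(Y\cap A)=o(1)$. Each link of $Y\cap A'$ is adjacent to mass $1/2-o(1)$ of $A$, so $y(Y\cap A')=o(1)$ by Lemma~\ref{lem:halves}(b). Hence $y(B_i\setminus P_i)=o(1)$. This proves (a) and the first part of (b).

For the weights, let $u\in V_2$. Suppose $b\in\Gamma[u]$ is rigid and $y(\Gamma[u]\cap\Gamma[b])\ge1/3$. Lemma~\ref{lem:halves}(c) for $b$ gives $2w_u\ge\mu(\Gamma[u])\ge(1/3-o(1))w_b/5$, so $w_b\le31w_u$. The remaining links of $\Gamma[u]$ contribute $o(w_u)$ to $\mu$, by Lemma~\ref{lem:halves}(d) and the definition of $V_2$. So every $Z\subseteq\Gamma[u]$ satisfies $\mu(Z)\le(31y(Z)+o(1))w_u$. If $u,u'\in B_i$ have halves $P\approx P'$, it follows that $\mu(P\cap P')$ equals both $(1/2+o(1))w_u$ and $(1/2+o(1))w_{u'}$. We may thus take $\omega_i$ to be the weight of any member of $B_i$.

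A link of $V_2$ that is typical for a half in class $i$ belongs to $B_i$. This gives (c) and (d). For (e), choose $v\in P_i$ with probability proportional to $y_v$, and intersect the random set in $(*)$ with $B_i$. By \eqref{eq:sees}, each $u\in B_i$ appears with probability at least $sy_u/2$, and random deletions give equality. \qed

\subsection{Selecting links from the clusters}

The plan is to let a fraction $O_\eps((\ln R)/R)$ of the clusters act as hubs. Each hub offers an independent set of its links, and each of the other clusters chooses among the links offered to it. Conflicts between stray neighbors are too frequent to be settled by deletion alone. We therefore let every cluster choose twice, which makes the effect of most of these conflicts vanish to first order.

\begin{Lemma}
\label{lem:round}
$\displaystyle \alpha_w(V)\ge4\sum_{u\in V_2}\mu_u(2-D_u)-O_\eps\Bigl(\frac{\ln R}R\Bigr)\mu(V)$.
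\end{Lemma}

\pf Put $\eta(i)=\sum_{u\in B_i}y_u\eta_u$ and $\mathcal E=\sum_{u\in V_2}\mu_u\eta_u$. By Lemma~\ref{lem:clusters}, $\eta(i)=o(1)$ and $\sum_i\omega_i\eta(i)\le3\mathcal E$.

\smallskip\noindent\emph{Step 1: target probabilities.}
For $u,c\in B_i$, write $u\sim_ic$ if $u$ and $c$ are adjacent and $B_i$ is the only cluster containing both. Let $m^i$ maximize
\[
Q_i(m)=2\sum_{u\in B_i}w_um_u-\sum_{u\sim_ic}\sqrt{w_uw_c}\,m_um_c
\]
subject to $0\le m_u\le2y_u$ for $u\in B_i$. If $u$ lies in the clusters $B_i$ and $B_j$, then $\{c:c\sim_iu\}$, $\{c:c\sim_ju\}$ and the set of stray neighbors of $u$ are disjoint subsets of $\Gamma[u]$. Using $\sqrt{w_uw_c}\le(w_u+w_c)/2$, we obtain
\begin{equation}
\label{eq:target}
\sum_iQ_i(m^i)\ge\sum_iQ_i(2y)\ge4\sum_{u\in V_2}\mu_u(2-D_u)+4\mathcal E .
\end{equation}

Let $g^i_u=w_u-\sum_{c\sim_iu}\sqrt{w_uw_c}\,m^i_c$. By optimality, $g^i_u\ge0$ if $m^i_u>0$, and $g^i_u\le0$ if $m^i_u<2y_u$. By Lemma~\ref{lem:clusters}(a),(b), we have $g_u^i=\omega_i(1-m^i(B_i)+o(1))$ for all $u\in B_i$.

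Suppose $B_i$ meets $V_3$. Either $m^i=2y$ on $B_i$, or some $g^i_u$ is nonpositive. In both cases $m^i(B_i)\ge1-o(1)$, in the first case by Lemma~\ref{lem:clusters}(c). So $g^i_u\le o(\omega_i)$ for all $u\in B_i$. Expanding the quadratic gives, for every $X\subseteq B_i$,
\begin{equation}
\label{eq:second}
Q_i(m^i)-Q_i(m^i|_{B_i\setminus X})\le\omega_i\bigl(o(1)\,m^i(X)+2\,m^i(X)^2\bigr).
\end{equation}
For a cluster that misses $V_3$, we use only that the left side is at most $4\mu(B_i)$. These bounds sum to at most $8\mu(V\setminus V_3)$.

\smallskip\noindent\emph{Step 2: one round of offers.}
Choose $K\in[\ln R,\,e^{1/\eps}\ln R]$ at random with density $\eps/K$. We condition on $K$ until the end of Step~5.

Independently for each cluster $j$, generate a Poisson number, with mean $4K/s$, of independent \emph{stars with hub $j$}. A star is a copy of a random independent set $J_j\subseteq B_j$ that contains each $u\in B_j\cap B_i$, $i\ne j$, with probability $sm^i_u/4$. Such a set exists by Lemma~\ref{lem:clusters}(e), since $m^i_u\le2y_u$. Each member $u\in B_j\cap B_i$ of a star is called an \emph{offer of $u$ to $i$}, and receives an independent mark $t$, uniform in $[0,K]$. Offers of $u$ to $i$ thus have intensity $m^i_u\,dt$. We count offers with multiplicity.

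An offer of $u$ to $i$ with mark $t$ is \emph{blocked} by any offer of a link $c\sim_iu$ to $i$ whose mark $t'$ satisfies $t'/\sqrt{w_c}<t/\sqrt{w_u}$. A blocking offer necessarily has a different hub. Since $g^i_u\ge0$, the expected number of blocking offers is at most $t\sum_{c\sim_iu}m^i_c\sqrt{w_c/w_u}\le t$. The number of stars containing a blocking offer is Poisson, so the probability $\pi=\pi(u,i,t)$ that there is none is at least $e^{-t}$. An unblocked offer is \emph{accepted} with probability $e^{-t}/\pi$, using an independent coin.

We compute expectations with the Mecke formula \cite[Ch.~4]{Last:Penrose}. It says that the expectation of a sum over tuples of distinct points of a Poisson process is found by integrating the tuple against the product of the intensities, and evaluating the summand with the tuple added to an independent copy of the process. Here the points are the stars, with their marks and coins. In this sense, a given offer with mark $t$ is accepted with probability $e^{-t}$, and adding further stars can only lower this probability. Two given offers with marks $t,t'$ are both accepted with probability at most
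\[
\min\{\pi,\pi'\}\,\frac{e^{-t-t'}}{\pi\pi'}\le e^{-\max\{t,t'\}} .
\]
The integral of the right side over $[0,\infty)^2$ is $2$. With $\kappa=1-e^{-K}$, we conclude the following.
\begin{itemize}
\item[(P1)] The expected number of accepted offers of $u$ to $i$ is $\kappa m^i_u$.
\item[(P2)] The expected number of pairs of accepted offers, of $u$ to $i$ and of $c$ to $j$, that come from distinct stars is at most $2m^i_um^j_c$.
\item[(P3)] For a star with a given set of members, each member is accepted with probability at most $1/K$, and each two members with probability at most $2/K^2$.
\end{itemize}
Almost surely, offers to $i$ of two links $u\sim_ic$ are not both accepted in the same round.

\smallskip\noindent\emph{Step 3: the independent set.}
Run $M=256$ independent rounds. Each cluster $i$ independently picks a uniformly random set $\rho(i)$ of two rounds. An accepted offer to $i$ is \emph{live} if its round is in $\rho(i)$. Let $X_i$ be the set of links $u\in B_i$ such that an offer of some stray neighbor of $u$ is accepted in a round outside $\rho(i)$. From the live offers, delete
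\begin{itemize}
\item[(D1)] every offer of $u$ to $i$ with $u\in X_i$;
\item[(D2)] the lighter of any two offers to $i$ that survive (D1) and whose links satisfy $u\sim_ic$, breaking ties arbitrarily;
\item[(D3)] every offer of $u$ to $i$ such that a stray neighbor of $u$ has a live offer in a round of $\rho(i)$;
\item[(D4)] every offer of $u$ such that one of the two clusters containing $u$ is the hub of another star, in any round.
\end{itemize}

The surviving offers are of distinct, pairwise nonadjacent links. To see this, take two live offers, of $u$ to $i$ with hub $i'$ and of $c$ to $j$ with hub $j'$, where $u\simeq c$. They come from distinct stars. If $\{i,i'\}$ and $\{j,j'\}$ are disjoint, then $u$ and $c$ are stray neighbors, and (D1) or (D3) applies. If $j'\in\{i,i'\}$ or $i'\in\{j,j'\}$, then (D4) applies. Otherwise $i=j$ and $i'\ne j'$, so $u\sim_ic$, and (D1) or (D2) applies. Hence $\alpha_w(V)$ is at least the expected surviving weight.

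\smallskip\noindent\emph{Step 4: the expected weight.}
Condition on $\rho(i)$ and on the rounds outside $\rho(i)$. This fixes $X_i$, while the two rounds in $\rho(i)$ remain independent. A pair in (D2) has one offer from each of these rounds, and costs at most $\sqrt{w_uw_c}$. By (P1), the expected weight of the live offers to $i$ that survive (D1) and (D2) is at least
\[
Q_i\bigl(\kappa\,m^i|_{B_i\setminus X_i}\bigr)\ge Q_i\bigl(m^i|_{B_i\setminus X_i}\bigr)-4\mu(B_i)/R .
\]

For (D3), let $u\in B_i$ and $c\in B_j$ be stray neighbors. Then $i\ne j$, so $\E|\rho(i)\cap\rho(j)|=4/M$. By (P2) within a round, and by (P1) and independence across rounds, the expected number of pairs of offers of $u$ to $i$ and of $c$ to $j$ that cause the first to be deleted is at most $2\cdot(4/M)\cdot2m^i_um^j_c$. Since $\sum_im^i_u\le4y_u$, the expected weight lost in (D3) is at most $256\,\mathcal E/M=\mathcal E$.

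For (D4), the stars of all rounds whose hub is one of two given clusters have total intensity $8MK/s$. By the Mecke formula, the expected weight lost is at most
\[
\frac{8MK}s\sum_i\sum_{u\in B_i}2w_um^i_u=O_\eps\Bigl(\frac{\ln R}R\Bigr)\mu(V).
\]

\smallskip\noindent\emph{Step 5: the moments of $m^i(X_i)$.}
Fix $i$. For $c\in V_2$, let $\zeta_c$ be the sum of $m^i_u$ over the stray neighbors $u$ of $c$ in $B_i$. Then $\zeta_c\le2\eta_c=o(1)$, and
\begin{equation}
\label{eq:zeta}
\frac4s\sum_j\E\,\zeta(J_j)=\sum_j\sum_{c\in B_j}m^j_c\zeta_c\le8\eta(i).
\end{equation}
For a star $A$ of any round, let $Z_A$ be the sum of $\zeta_c$ over its accepted offers. Then $m^i(X_i)\le\sum_AZ_A$, so (P1) gives $\E\,m^i(X_i)\le8M\eta(i)$. Also $m^i(X_i)\le2$, and therefore $m^i(X_i)\le2\sum_A\min\{1,Z_A\}$. Hence
\[
\tfrac14\,\E\,m^i(X_i)^2\le\E\sum_{A\ne A'}Z_AZ_{A'}+\E\sum_A\min\{1,Z_A^2\}.
\]
By (P1), (P2) and \eqref{eq:zeta}, the first term on the right is at most $2(8M\eta(i))^2=o(\eta(i))$. By (P3), a star with member set $J$ has $\E Z_A^2\le o(1)\zeta(J)/K+2\zeta(J)^2/K^2$. So the second term is at most
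\[
o(\eta(i))+\frac{4M}s\sum_j\E\Bigl[K\min\Bigl\{1,\frac{2\zeta(J_j)^2}{K^2}\Bigr\}\Bigr].
\]
Now average over $K$. The distribution of $J_j$ does not depend on $K$, and for every $z\ge0$,
\[
\int_0^\infty K\min\Bigl\{1,\frac{2z^2}{K^2}\Bigr\}\frac\eps K\,dK=2\sqrt2\,\eps z .
\]
With \eqref{eq:zeta}, this shows that $\E\,m^i(X_i)^2=o(\eta(i))$.

\smallskip
Taking $X=X_i$ in \eqref{eq:second}, the expectations of the right sides therefore sum to $\sum_i\omega_i\,o(\eta(i))=o(\mathcal E)$. This is at most $\mathcal E$ for small $\eps$. The term $4\mathcal E$ in \eqref{eq:target} covers both this loss and the loss in (D3). By \eqref{eq:V3}, all other losses are $O_\eps((\ln R)/R)\mu(V)$. \qed

\medskip
\noindent\emph{End of the proof of Proposition~\ref{prop:potential}:}
Fix $\eps$ small enough for the preceding lemmas, and put
\[
\Psi=\sum_{u\in V}\mu_u(2-D_u)=2\mu(V)-\xi(V).
\]
Since $\phi_u(t)\le t$, we have $\Psi\ge F(y)=\Phi(U)$. Inequality \eqref{eq:h} with $h\equiv1$ gives $\xi(V)\le\mu(V)$, so $\Psi\ge\mu(V)$. The links outside $V_2$ contribute at most $2\mu(V\setminus V_3)$ to $\Psi$. By Lemma~\ref{lem:round} and \eqref{eq:V3}, there is a constant $C_0$, depending only on $\eps$, such that
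\[
\alpha_w(U)\ge4\Psi-4C_0\frac{\ln R}R\,\mu(V)\ge4(1-\delta)\Psi\ge4(1-\delta)\Phi(U).
\]
This completes the induction, and with it the proof of Theorem~\ref{thm:main}. \qed

\section{Examples}
\label{sec:examples}

Both lower bounds use the following construction. Let $H$ be a $k$-regular graph on $n$ vertices, $k\ge2$. Orient its edges and regard them as the generators of a free group. Free groups are residually finite, so some homomorphism to a finite group $\mathcal G$ sends no nonempty reduced word of length at most $n+7$ to the identity. Taking a product with a cyclic group, we may make $q=|\mathcal G|$ as large as we wish.

Let $g_{ab}$ be the image of the oriented edge $ab$. Let $\widetilde H$ be the graph on $V(H)\times\mathcal G$ that joins $(a,g)$ to $(b,gg_{ab})$ for each oriented edge $ab$ and each $g\in\mathcal G$. It has girth greater than $n+7$. Its edges over any subtree of $H$ form $q$ disjoint copies of that tree. The sets $\{a\}\times\mathcal G$ are called \emph{fibers}.

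The links of the conflict graph $G_C(H)$ are the $qnk/2$ edges of $\widetilde H$. Two links conflict if an end of one and an end of the other are distinct points of the same fiber. An independent set touches at most one point of each fiber. By the girth condition it is a forest, and it projects isomorphically onto a forest in $H$.

\subsection{Tests of arbitrary radius}

\begin{Theorem}
\label{thm:radius}
For all integers $d,\sigma\ge1$,
\[
\frac\sigma4\le\beta_d(\sigma)\le\beta_1(\sigma)\le\frac\sigma4+C\ln(e\sigma).
\]
\end{Theorem}

\pf By Corollary~\ref{cor:sigma}, only the first inequality remains. Every factor is at least $1$, so assume $\sigma\ge3$. Let $k=\lfloor(\sigma+1)/2\rfloor$, and let $H$ be $k$-regular with girth greater than $2d+2$.

In $G_C(H)$, the links over one edge of $H$ form a clique. The neighbors of a link over $ab$ lie over the $2k-1$ edges that meet $\{a,b\}$. Hence $\sigma(G_C(H))\le2k-1\le\sigma$. Give each link demand $1/q$. The total demand is $nk/2$, and an independent set has fewer than $n$ links, so $T^*(\tau)>k/2$.

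The links within distance $d$ of a given link lie over a subtree of $H$. The $q$ copies of this tree are independent sets, so these links can be scheduled in time $1$. Run a distance-$d$ test of factor $\beta$ with $T=\beta$. The ball of radius $d$ around a link is itself a conflict graph with induced star number at most $\sigma$, and in that graph its center must accept. The center has the same view in $G_C(H)$. So every link of $G_C(H)$ accepts, and $\beta\ge T^*(\tau)>k/2\ge\sigma/4$. \qed

\subsection{The logarithmic term}

\begin{Theorem}
\label{thm:log}
For all $S>0$ and $R\ge3S$, there are a conflict graph and a demand vector $\tau$ that satisfy \eqref{eq:constraints} and have
\[
T^*(\tau)\ge\frac R4+\frac S{32}\log_2\frac RS-\frac S3 .
\]
\end{Theorem}

\pf Scale so that $S=1$. Let $k=\lfloor(R+1)/2\rfloor$, and choose the integer $h$ with $2^{h-2}<k\le2^{h-1}$. Take two copies of $\mathbb F_2^h\setminus\{0\}$, and join $a$ in the first to $b$ in the second when $\langle a,b\rangle=1$. This bipartite graph is $2^{h-1}$-regular, so it contains $k$ disjoint perfect matchings. Let $H$ be their union. It has $n<8k$ vertices.

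Every dominating set of $H$ has at least $h$ vertices. Indeed, if it has $r<h$ vertices on the first side, then at least $2^{h-r}-1\ge h-r$ vertices of the second side are orthogonal to all of them, and these must belong to the set.

Add to $G_C(H)$ a conflict between the first and last edges of every four-edge path in $\widetilde H$. Each link gains at most $2k^3$ neighbors. Give each link demand $1/(q+2k^3)$.

Let $\ell$ lie over $ab$. Since $H$ is bipartite, the $2k-1$ edges that meet $\{a,b\}$ form a tree of diameter $3$. Its $q$ copies remain independent, because a new conflict inside a copy would give a cycle of length at most $7$ in $\widetilde H$. These copies and at most $2k^3$ single links cover $\Gamma[\ell]$. Thus $T^*(\tau|_{\Gamma[\ell]})\le1$ and $\tau(\Gamma[\ell])\le2k-1\le R$.

An independent set now projects onto a forest in $H$ with no four-edge path. Add isolated vertices to make the forest spanning. Each component is dominated by at most two of its vertices, so there are at least $h/2$ components. The independent set therefore has at most $n-h/2$ links, and
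\[
T^*(\tau)\ge\frac q{q+2k^3}\cdot\frac{nk/2}{n-h/2}\ge\frac q{q+2k^3}\Bigl(\frac k2+\frac{kh}{4n}\Bigr).
\]
As $n<8k$, the right side is at least $k/2+h/32$ for large $q$. Finally, $2^h\ge2k>R-1\ge R/2$, so $k/2+h/32\ge(R-1)/4+(\log_2R-1)/32$. This gives the stated bound. \qed

\section{Concluding remarks}

By Theorems~\ref{thm:main} and~\ref{thm:log}, the supremum of $T^*(\tau)$ over all conflict graphs and demands that satisfy the neighborhood constraints \eqref{eq:constraints} is
\[
\frac R4+\Theta\Bigl(S\log\frac RS\Bigr)\qquad\text{as }R/S\to\infty .
\]
By Theorem~\ref{thm:radius}, on graphs with induced star number at most $\sigma$, looking beyond one hop can improve the worst-case factor by at most an additive $O(\log\sigma)$.

Three limitations remain. First, our constant $C$ is very large, so the factor $(\sigma+1)/2$ is still the better guarantee for small $\sigma$. Second, the admission test is distributed, but we prove only that a schedule exists and give no distributed way to find it. Third, the conflicts added in Theorem~\ref{thm:log} are not controlled by a bound of $R/S$ on the induced star number. That theorem therefore leaves open whether $\beta_1(\sigma)=\sigma/4+O(1)$.

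\end{document}
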